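# Which dose response curves can be learned from conditional kernel embeddings?

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Xu and Gretton estimate mediated and time-varying dose response curves without estimating a density. They assume that conditional laws, viewed through a kernel, change smoothly with the past. We ask which causal functions can be learned under this assumption when there are hidden confounders. Join two variables whenever a chain of hidden causes connects them through variables measured before both, and call the result the filled graph. If a total or path-specific response is identified in the filled graph, then it has a sequential kernel embedding, which we estimate in closed form at their uniform rate. Otherwise its minimax risk exceeds a fixed positive constant at every sample size. This converse uses a feedback condition, which is automatic when the variables driving the outcome obey no Markov restrictions. It holds for every order of Sobolev smoothness and for joint densities between $1/2$ and $2$. In a four-variable example, the total response is learnable, while its direct and indirect parts are identified but not learnable.

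## 1 Introduction

We study dose response curves with continuous treatments and hidden confounding. Singh, Xu and Gretton (2025), henceforth SXG, treat two such curves under selection on observables: the mediated response and the time-varying response. They regress kernel features of a variable on its past, then combine the regressions into a *sequential kernel embedding*. Their estimator converges uniformly at the rate
$$r_n=n^{-(c-1)/\{2(c+1/b)\}},$$
where $c$ measures smoothness and $b$ measures effective dimension. A conditional embedding must be smooth in the variables conditioned upon, but the conditional density may be arbitrarily rough in its own argument.

Consider a hypothetical variant of their Job Corps application. Prior earnings $X$ influence class hours $D$, which influence employment $M$ and arrests $Y$. Prior earnings have no other effect, but share one hidden cause with employment and another with arrests:
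$$X\to D\to M\to Y,\qquad D\to Y,\qquad M\leftrightarrow X\leftrightarrow Y. \tag{1}$$
The total, direct and indirect responses are all identified. However, the formula for the last two divides by an averaged density of $M$. One might hope that another formula, or another estimator, avoids this density.

Our question is: which identified causal functions can be learned, by any method, from smoothness of the conditional embeddings alone? The answer has three parts.

First, we give a graphical criterion. It is the usual identification criterion, applied to a larger graph that records which hidden causes become associated once we condition on the past (Proposition 4.1).

Second, when the criterion holds, we construct a sequential kernel embedding and estimate it at the rate $r_n$ (Theorems 4.1 and 4.2). This covers any number of periods and mediators, and the bound involves no overlap constant.

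Third, when the criterion fails and the feedback condition holds, no estimator is consistent uniformly over the model (Theorem 5.1). This is our main result. Within this class of graphs, sequential kernel embedding therefore learns everything that can be learned under its assumptions. In (1), it learns the total response, and no method learns the direct response.

## 2 Related work

Identification with hidden variables is characterized by Tian and Pearl (2002), Shpitser and Pearl (2006), and Huang and Valtorta (2006), and for path-specific effects by Shpitser (2013). Pearl and Robins (1995) and Jung, Park and Lee (2024) study when an effect equals a single g-formula. Our Theorem 4.1 combines several g-formulas (Robins, 1986) through the factorization of Tian and Pearl. The filled graph is the elimination graph of sparse linear algebra (Rose, Tarjan and Lueker, 1976).

Kernel estimators are available for particular formulas, including the back door and front door (Singh, Xu and Gretton, 2024) and the formulas of SXG. Broader classes of effects are treated by Jung, Tian and Bareinboim (2021), Bhattacharya, Nabi and Shpitser (2022), and Rahman, Jordan and Kocaoglu (2024). Guo, Liu, Benkeser and Nabi (2026) treat the napkin graph with a binary treatment. These works construct estimators or samplers from accurate nuisance models. We ask when smoothness of the conditional embeddings is enough for any estimator.

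Identification is known not to imply estimability (Robins and Ritov, 1997; Maclaren and Nicholson, 2019), and it can be badly conditioned (Schulman and Srivastava, 2016). Our lower bound borrows the idea of storing information in the fine digits of a continuous variable from Shah and Peters (2020). Their obstruction to testing conditional independence disappears when conditional laws are smooth in the conditioning variable (Neykov, Balakrishnan and Wasserman, 2021). Ours must survive smoothness of every conditional embedding in the time order. We achieve this by cancellation along confounded paths, adapting the parity models of Shpitser and Pearl (2006).

## 3 RKHS assumptions

We observe $n$ independent copies of $V_{1:T}=(V_1,\dots,V_T)$, listed in time order. Each $V_t$ takes values in a Polish space with kernel $k_t$, reproducing kernel Hilbert space (RKHS) $\mathcal H_t$, and feature map $\phi$. Write $\mathcal H_{1:t}=\otimes_{s\le t}\mathcal H_s$ and $\phi(v_{1:t})=\otimes_{s\le t}\phi(v_s)$. The outcome is $Y=\psi(V_T)$ for a known $\psi\in\mathcal H_T$.

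**Assumption 3.1 (Kernels).** Each $k_t$ is bounded and continuous, $\mathcal H_t$ contains the constants, and $Ck_t-k_t^2$ is positive semidefinite for some $C<\infty$.

The last two conditions say that *discarding*, $\phi(v)\mapsto1$, and *copying*, $\phi(v)\mapsto\phi(v)\otimes\phi(v)$, extend to bounded linear maps. SXG do not need them for their two formulas. They hold for indicator kernels on finite sets and for Matérn kernels on bounded Euclidean sets. They also hold for the Sobolev kernel on the torus $\mathbb T^q=(\mathbb R/2\pi\mathbb Z)^q$,
$$k(v,v')=\sum_{\omega\in\mathbb Z^q}\eta_\omega e^{\mathrm i\omega\cdot(v-v')},\qquad \eta_\omega=(1+|\omega|^2)^{-\sigma},\quad \sigma>q/2. \tag{2}$$
Indeed $\eta*\eta\le C\eta$, because one of $|\omega'|$ and $|\omega-\omega'|$ is at least $|\omega|/2$. They fail for the Gaussian kernel.

For $t\ge2$, define the conditional expectation operator and the covariance operator
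$$E_tf=E\{f(V_t)\mid V_{1:t-1}=\cdot\},\qquad \Sigma_t=E\{\phi(V_{1:t-1})\otimes\phi(V_{1:t-1})\}.$$
The conditional embedding of $V_t$ is $E_t^*\phi(v_{1:t-1})$. We impose the smoothness assumption of SXG at each time.

**Assumption 3.2 (Smoothness and effective dimension).** Fix $c\in(1,2]$, $b\ge1$ and $\zeta<\infty$. For each $t\ge2$:

1. $E_t=\Sigma_t^{(c-1)/2}W_t$ for some $W_t:\mathcal H_t\to\mathcal H_{1:t-1}$ with $\|W_t\|_{\rm HS}^2\le\zeta$;
2. the $i$th eigenvalue of $\Sigma_t$ is at most $\zeta i^{-b}$.

## 4 Learnable response curves

### 4.1 The filled graph

Let $G$ be a graph on $[T]=\{1,\dots,T\}$ with bidirected edges and with directed edges that point forward in time. A *causal model* for $G$ has independent hidden variables $U$. Each influences a set of vertices that are pairwise joined by bidirected edges. Given $U=u$ and the past, $V_t$ has density $f_t(v_t\mid v_{\mathrm{pa}(t)},u)$ with respect to a probability measure $\nu_t$ of full support. This density is positive, bounded and continuous, and it involves only the hidden variables that influence $t$. The observed conditional densities $p_t(v_t\mid v_{1:t-1})$ then have positive continuous versions, which we use throughout.

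Let $A\subset[T-1]$ be the treatments. A vertex outside $A$ is *relevant* if it has a directed path to $T$ that avoids $A$. Let $R$ be the set of relevant vertices, including $T$. Each edge from $A$ into $R$ carries a label, and a *dose* $d$ assigns a value to each pair of a treatment and a label.

**Definition 4.1 (Causal function).** The counterfactual law $P^{(d)}$ of $V_R$ has density $\int\prod_{t\in R}f_t\,dP(u)$, where each treatment argument $v_a$ of $f_t$ is replaced by the dose on the edge $a\to t$. The causal function and the counterfactual embedding are
$$\theta_0(d)=\int\psi(v_T)\,dP^{(d)},\qquad \mu(d)=\int\bigotimes_{t\in R}\phi(v_t)\,dP^{(d)}.$$

These are edge interventions in the sense of Shpitser and Tchetgen Tchetgen (2016). One label per treatment gives the time-varying response. Different labels on $D\to M$ and $D\to Y$ give the mediated response $E[Y^{\{d',M^{(d)}\}}]$.

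A *district* is a bidirected component of the subgraph on $R$. A *hedge* for a district $B$ is a bidirected connected set $F\supsetneq B$ in which every vertex has a directed path to $B$ inside $F$. We quote the following result.

**Lemma 4.1 (Identification; Shpitser and Pearl, 2006; Huang and Valtorta, 2006; Shpitser, 2013).** The causal function is nonparametrically identified in $G$ if and only if no district has a hedge and no district receives differently labeled edges from one treatment.

**Definition 4.2 (Filled graph).** Distinct vertices $s,t$ are *linked*, written $s\sim t$, if they are joined by a bidirected path whose interior vertices, if any, precede both. We call such a path a *linking path*. The *filled graph* $G^+$ has the directed edges of $G$ and a bidirected edge for every link. Its districts are called *blocks*.

**Proposition 4.1 (Criterion).** The causal function is identified in $G^+$ if and only if, whenever a treatment $a$ has an edge into a block $B$,

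(i) $a$ is not linked to any member of $B$, and

(ii) all edges from $a$ into $B$ have the same label.

See Appendix A for the proof. In (1), $R=\{M,Y\}$ consists of two districts. It is a single block, because $X$ precedes both $M$ and $Y$. The total response satisfies the criterion, and the mediated response violates (ii).

### 4.2 Sequential kernel embedding

Let $\partial B$ be the set of parents of $B$ outside $B$. Give each block its own history $v^B_1,\dots,v^B_{\max B}$, and generate these histories together. At time $t$, for each block with $t\le\max B$:

1. if $t\notin\partial B$, draw $v_t^B$ from $p_t(\cdot\mid v^B_{1:t-1})$, independently across blocks;
2. if $t\in\partial B\cap R$, copy the value just drawn by the block that contains $t$;
3. if $t\in\partial B\cap A$, set $v_t^B$ to the dose on the edges from $t$ into $B$.

The output assigns to each $t\in R$ the value drawn by its own block. We call this the *block recursion*.

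**Theorem 4.1 (Representation).** Suppose (i) and (ii) hold. Then the block recursion has output law $P^{(d)}$. If Assumptions 3.1 and 3.2 also hold, then
$$\mu(d)=\Pi\,\Gamma_T\cdots\Gamma_1 1,\qquad \Gamma_t=J_t(d)\{I\otimes(E_t^*)^{\otimes n_t}\}J_t'. \tag{3}$$
Here $n_t$ is the number of draws at time $t$, and $E_1^*1=E\{\phi(V_1)\}$. The operators $\Pi,J_t(d),J_t'$ do not depend on the distribution and are bounded uniformly in $d$.

See Appendix A for the proof. Expression (3) suggests replacing each $E_t$ by its kernel ridge estimate.

**Algorithm 4.1 (Estimation).** Let $\hat P_1$ be the empirical law of $V_1$. For $t\ge2$, let $K_t$ be the kernel matrix of the observed histories $V_{1:t-1,i}$, and let $K_t(v)$ be their vector of kernel evaluations at $v$. Define the signed measures
$$\hat P_t(\cdot\mid v)=\sum_{i=1}^n\{(K_t+n\lambda I)^{-1}K_t(v)\}_i\,\delta_{V_{t,i}}.$$
Compose them according to the block recursion to obtain a finitely supported signed measure $\hat P^{(d)}$. Define $\hat\mu(d)$ and $\hat\theta(d)$ by substituting $\hat P^{(d)}$ into Definition 4.1, and truncate $\hat\theta$ at $\pm\|\psi\|_\infty$.

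For the mediated and two-period responses without hidden variables, this is the estimator of SXG up to truncation. For a fixed graph, its cost is polynomial in $n$.

### 4.3 Finite sample rates

**Theorem 4.2 (Uniform consistency).** Suppose the causal function is identified in $G^+$ and Assumptions 3.1 and 3.2 hold. Set $\lambda=n^{-1/(c+1/b)}$. Then for every $n$,
$$E\Big[1\wedge\sup_d\|\hat\mu(d)-\mu(d)\|\Big]\le Cr_n,\qquad E\|\hat\theta-\theta_0\|_\infty\le Cr_n.$$
The constant depends only on $T,b,c,\zeta,\psi$ and the kernels.

See Appendix B for the proof.

**Remark 4.1 (When identification is enough).** If $G^+=G$, then every identified causal function is learnable at the rate $r_n$. This is the case when there is a single hidden variable, or when each hidden variable influences a consecutive run of the $V_t$.

## 5 Unlearnable response curves

### 5.1 Feedback

The converse uses one condition on the graph.

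**Assumption 5.1 (Feedback).** If relevant vertices $s<t$ are linked, then either $s\to t$ or some linking path between them lies in $R$.

The condition holds whenever each relevant variable may depend on all earlier relevant variables, as in the unrestricted models of SXG. It also holds whenever $|R|\le2$ or $G^+=G$. It does not require any edge into or out of a treatment.

### 5.2 Minimax lower bound

Let each $V_t$ take values in $\mathbb T^q$ with $q\ge T+1$, with the uniform reference measure and the kernel (2). Let $Y$ be the cosine of the last coordinate of $V_T$. Fix any $\sigma>q/2$, $c\in(1,2]$ and $b\in[1,2\sigma/q)$.

Let $\mathcal P$ be the class of causal models for $G$ that satisfy Assumption 3.2. Let $\mathcal P_0\subset\mathcal P$ consist of those whose observed joint density lies between $1/2$ and $2$.

**Theorem 5.1 (No uniformly consistent estimator).** Suppose Assumption 5.1 holds and the causal function is not identified in $G^+$. There exist $\zeta_0<\infty$, $\delta>0$ and a dose $d^*$ such that, for every $\zeta\ge\zeta_0$ and every $n$,
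$$\inf_{\tilde\theta}\ \sup_{\mathcal P_0}\ E|\tilde\theta-\theta_0(d^*)|\ge\delta/2,$$
where the infimum is over all estimators.

*Proof sketch for (1).* Here scalar angles suffice. Let $D$ be uniform, and let $U_0,U_1,\xi$ have density $\rho(u)=1+\epsilon\cos u$, all four independent. For $j\in\{0,1\}$ and a large integer $N$, set
$$X=U_1-U_0,\qquad NM=jD+U_0,\qquad Y=\cos(jD-NM+U_1+\xi),$$
with $M$ chosen uniformly among the $N$ solutions.

In observational data $Y=\cos(X+\xi)$. The outcome regression is therefore $(\epsilon/2)\cos x$, whatever the values of $j$ and $N$. The conditional density of $M$ is proportional to $\rho(Nm-jd)\rho(Nm-jd+x)$. It is smooth in $(d,x)$ uniformly in $N$, and it tends weakly to the uniform density. Both hypotheses thus have the same weak limit as $N\to\infty$. Yet for every $N$,
$$E[Y^{\{d',M^{(d)}\}}]=(\epsilon/2)^3\cos\{j(d'-d)\}.\qquad\square$$

Appendix C gives the full proof, which passes a signal along an arbitrary chain of links.

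**Remark 5.1 (Smooth curves).** When (ii) fails, the causal functions in the proof are constants or cosines of frequency one. Assuming that the dose response curve itself is smooth does not remove that obstruction.

Since $\mathcal P_0\subset\mathcal P$, Theorems 4.2 and 5.1 combine as follows.

**Corollary 5.1 (Dichotomy).** In the setting of this section, suppose Assumption 5.1 holds and $\zeta$ is sufficiently large. The following are equivalent.

1. The causal function is identified in the filled graph.
2. Its minimax risk over $\mathcal P$ in supremum norm is $O(r_n)$.
3. At each dose, its minimax risk over $\mathcal P_0$ tends to zero.

**Remark 5.2 (Role of feedback).** Assumption 5.1 cannot simply be removed. Take $(X,D,M_1,M_2,Y)$ with $D\to M_i\to Y$ and $X\leftrightarrow M_i$, and give the two edges out of $D$ different labels. Condition (ii) fails because $M_1\sim M_2$. However, the proofs of Theorems 4.1 and 4.2 use only three properties of the blocks:

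- no bidirected edge joins two of them;
- no vertex of $\partial B$ is linked to $B$;
- each receives at most one label from each treatment.

Here the partition of $R$ into singletons has all three properties, so the causal function is learnable.

## 6 Examples

Every causal function below is identified, and every graph satisfies Assumption 5.1. "All" means all edges that point forward in time.

| Response | Variables | Directed edges | Bidirected edges | Learnable |
|---|---|---|---|---|
| Mediated | $X,D,M,Y$ | all | none | yes |
| Time-varying | $X_1,D_1,X_2,D_2,Y$ | all | any among $X_1,X_2,Y$ | yes |
| Two-period front door | $D_1,M_1,D_2,M_2,Y$ | all but $D_i\to Y$ | any among $D_1,D_2,Y$ | yes |
| Total | $X,D,M,Y$ | as in (1) | as in (1) | yes |
| Mediated | $X,D,M,Y$ | as in (1) | as in (1) | no, by (ii) |
| Napkin | $X,Z,D,Y$ | $X\to Z\to D\to Y$ | $D\leftrightarrow X\leftrightarrow Y$ | no, by (i) |

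The criterion depends on which variables are recorded and in what order, because Assumption 3.2 does. In the last two rows the graph admits only one order, and omitting $X$ destroys identification. In (1), the direct and indirect responses are differences between the mediated response and its learnable diagonal, so neither is learnable.

## 7 Discussion

Under feedback, the reach of sequential kernel embedding is decided by identification in the filled graph. An analyst whose causal function fails this check needs a further assumption, such as smoothness of a density in its own argument.

We leave open the exact criterion for graphs that violate Assumption 5.1. Theorem 4.2 still applies to them, and Theorem 5.1 needs the assumption only along the one path chosen in its proof. We also do not claim that $r_n$ is the best rate for learnable functions.

## Appendix A. Identification proofs

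**Lemma A.1.** A shortest path of links between two vertices, within any given vertex set, increases in time to a peak and then decreases. Either part may be empty.

*Proof.* Suppose $s\sim z\sim t$ are consecutive on the path and $z<s,t$. Concatenating the two linking paths gives a bidirected walk from $s$ to $t$ whose interior vertices are at most $z$. Hence $s\sim t$, and the path can be shortened. So the path has no interior local minimum. $\square$

*Proof of Proposition 4.1.* Apply Lemma 4.1 to $G^+$. Its condition on labels is (ii). If (i) fails, then $B\cup\{a\}$ is a hedge.

Conversely, let $F$ be a hedge for a block $B$, and let $s$ be the latest vertex of $F\setminus B$. It has a child in $F$, which is later and so lies in $B$. By Lemma A.1, a shortest path of links in $F$ from $s$ to this child begins with a step to a later vertex, again in $B$. Thus $s$ is a parent of $B$ and is linked to $B$. Parents of relevant vertices lie in $R\cup A$, and $s\in R$ would force $s\in B$. So $s$ is a treatment that violates (i). $\square$

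*Proof of Theorem 4.1.* We proceed in steps.

**1. Factorization.** For $S\subset[T]$, let $Q_S=\int\prod_{s\in S}f_s\,dP(u)$. If $t\in S$ has no child in $S$, then $\int Q_S\,d\nu_t=Q_{S\setminus\{t\}}$. If no bidirected edge joins the disjoint sets $S$ and $S'$, then $Q_{S\cup S'}=Q_SQ_{S'}$, by independence of the hidden variables.

In particular, $p_t=Q_{[t]}/Q_{[t-1]}$. By (ii), $P^{(d)}$ has density $\prod_BQ_B$, with each $Q_B$ evaluated at the doses on the edges into $B$.

**2. One block.** Fix $B$ and let $L_t=Q_{[t]\cup B}/Q_{[t]}$. Then $L_0=Q_B$ and $L_{\max B}=1$. There are three cases.

- If $t\in B$, then $L_{t-1}=p_tL_t$.
- If $t\notin B\cup\partial B$, then $t$ has no child in $[t]\cup B$, so $L_{t-1}=\int p_tL_t\,d\nu_t$.
- If $t\in\partial B$, then $L_{t-1}=L_t$, as we now show.

In the third case, $t$ is not linked to $B$. This follows from (i) if $t\in A$, and from the definition of a block if $t\in R$. Let $S$ be the bidirected component of $t$ within $[t]$. A bidirected edge from $S$ to a vertex of $B$ later than $t$ would create such a link. So no bidirected edge joins $S$ to the rest of $[t]\cup B$. Canceling $Q_S$ from $L_t$ and $Q_{S\setminus\{t\}}$ from $L_{t-1}$ gives
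$$L_t=Q_{([t]\cup B)\setminus S}\big/Q_{[t]\setminus S}=L_{t-1}.$$

Iterating the three cases yields
$$Q_B=\int\prod_{t\le\max B,\ t\notin\partial B}p_t(v_t\mid v_{1:t-1})\prod_{t\le\max B,\ t\notin B\cup\partial B}d\nu_t(v_t).$$
Multiply over blocks, using separate variables of integration for each. The result is the output density of the block recursion.

**3. Embedding.** Represent the histories at time $t$ by the tensor product of the features of all their entries. Define three operators.

- $J_t'$ copies the history of each block that draws at time $t$. Applying $E_t^*$ to each copy integrates $\phi(v_t^B)$ against $p_t$.
- $J_t(d)$ makes the copies in rule 2, appends the dose features in rule 3, and reorders the factors.
- $\Pi$ discards all factors other than the output.

These operators are bounded uniformly in $d$ by Assumption 3.1. Bounded operators commute with Bochner integrals, so (3) follows by induction on $t$. $\square$

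## Appendix B. Consistency proofs

The following rate is known (Caponnetto and De Vito, 2007; Li et al., 2022). We include the standard argument to show that the constant is uniform over the model.

**Lemma B.1.** Let $\hat E_t^*\phi(v)=\int\phi\,d\hat P_t(\cdot\mid v)$. Under the conditions of Theorem 4.2, $E[1\wedge\|\hat E_t-E_t\|_{\rm HS}]\le Cr_n$.

*Proof.* For $t=1$, the estimator is a sample mean, with error at most $Cn^{-1/2}\le Cr_n$ in expectation. For $t\ge2$, drop the subscript $t$ from the operators. Write $\Phi_i=\phi(V_{1:t-1,i})$ and $\Sigma_\lambda=\Sigma+\lambda I$, and let $\hat\Sigma$ be the empirical version of $\Sigma$. Then
$$\hat E-E=(\hat\Sigma+\lambda I)^{-1}(Z-\lambda E),\qquad Z=\frac1n\sum_i\Phi_i\otimes\{\phi(V_{t,i})-E^*\Phi_i\}.$$

Let $\mathcal N=\operatorname{tr}(\Sigma_\lambda^{-1}\Sigma)$. We have $\mathcal N\le C\lambda^{-1/b}$, by eigenvalue decay if $b>1$ and by boundedness of the kernel if $b=1$. Hence $\mathcal N/(n\lambda)\le C\lambda^{c-1}=Cr_n^2$. Computing variances of sums of independent centered terms gives
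$$E\|\Sigma_\lambda^{-1/2}Z\|^2_{\rm HS}\le \frac{C\mathcal N}{n},\qquad E\|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\|^2_{\rm HS}\le \frac{C\mathcal N}{n\lambda}.$$

By Markov's inequality, $\hat\Sigma+\lambda I\succeq\Sigma_\lambda/2$ with probability at least $1-Cr_n^2$. On that event,
$$\|\hat E-E\|_{\rm HS}\le(2/\lambda)^{1/2}\big(\|\Sigma_\lambda^{-1/2}Z\|_{\rm HS}+\lambda^{c/2}\zeta^{1/2}\big),$$
using $\|\Sigma_\lambda^{-1/2}\Sigma^{(c-1)/2}\|\le\lambda^{(c-2)/2}$. The right side has expectation at most $Cr_n$. $\square$

*Proof of Theorem 4.2.* Step 3 of Appendix A also applies to the signed measures $\hat P_t$. So $\hat\mu(d)$ is given by (3) with $\hat E_t$ in place of $E_t$.

Let $\Delta=\sum_t\|\hat E_t-E_t\|_{\rm HS}$. If $\Delta\le1$, all operators in both expressions have norm at most $C$. Replacing the at most $T^2$ estimated factors one at a time gives $\sup_d\|\hat\mu(d)-\mu(d)\|\le C\Delta$. Lemma B.1 then gives the first claim.

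For the second claim, take the inner product with $1\otimes\cdots\otimes1\otimes\psi$. Truncation does not increase the error, and it bounds the error by $2\|\psi\|_\infty$ when $\Delta>1$. $\square$

## Appendix C. Proof of the lower bound

We build two sequences of causal models, indexed by $j\in\{0,1\}$. They have the same weak limit, while their causal functions at one dose tend to $(-1)^j\delta$.

**1. A path of links.** By Proposition 4.1, some treatment $a$ and block $B$ violate (i) or (ii).

- In case (i), take a shortest path $x_0\sim\cdots\sim x_h$ in $B\cup\{a\}$ from $x_0=a$ to a child $x_h\in B$ of $a$.
- In case (ii), take a shortest path $x_0\sim\cdots\sim x_h$ in $B$ between two children of $a$ whose edges have different labels.

By Lemma A.1, the path has a single peak. The peak is not $a$, since $a<x_h$. Call the earlier end of each link its *tail* and the later end its *head*. Every vertex of the path except the peak is the tail of exactly one link.

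A link with tail $s$ and head $t$ is *initial* if $s=a$, *direct* if $s\ne a$ and $s\to t$, and *internal* otherwise. For each link, fix a linking path
$$s=z_0\leftrightarrow z_1\leftrightarrow\cdots\leftrightarrow z_{l+1}=t,\qquad l\ge0,\quad z_1,\dots,z_l<s.$$
For an internal link, choose it inside $R$, as Assumption 5.1 permits. Different linking paths may overlap. We suppress the link from the notation.

**2. Structural equations.** All quantities are angles. Each angle that a vertex records occupies a separate coordinate, and the remaining coordinates are independent and uniform. A vertex needs at most $h+2\le T+1$ coordinates. Let $\rho(u)=1+\epsilon\cos u$.

For each link, place new independent hidden angles $u_0,\dots,u_l$ on its edges, with $u_i$ on $z_i\leftrightarrow z_{i+1}$. They are uniform for an internal link and have density $\rho$ otherwise. For $1\le i\le l$, the vertex $z_i$ records $w_i=u_i-u_{i-1}$.

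The treatment determines an angle $\alpha$. In case (i), $a$ records $\alpha=u_0$ from the initial link. In case (ii), $\alpha=jv$, where $v$ is a uniform coordinate of $V_a$ reserved for this purpose.

Each endpoint of the path, other than $a$ itself, reads $\alpha$ from its parent $a$ and takes it as its *signal*. Signals then pass toward the peak as follows, where $S$ is the signal of the tail.

| Link | Tail records | Signal of the head | Its value in observational data |
|---|---|---|---|
| initial | $w_0=u_0=\alpha$ | $u_l$ | $\alpha+w_1+\dots+w_l$ |
| direct | $w_0=S+u_0$ | $w_0-u_l$ | $S-w_1-\dots-w_l$ |
| internal | $w_0=S+u_0$ | $-u_l$ | $S-w_0-\dots-w_l$ |

The peak holds two signals, $S^-$ from the side of $x_0$ and $S^+$ from the side of $x_h$. If the peak is an endpoint, one of these is $\alpha$. It records $w^*=S^+-S^-+\xi$, where $\xi$ is new noise with density $\rho$. Define
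$$W=w^*+\sum\nolimits^+(w_0+\dots+w_l)-\sum\nolimits^-(w_0+\dots+w_l),$$
where the sums run over the internal links on the two sides. Every term of $W$ is recorded by a relevant vertex.

To carry $W$ to the outcome, let each $t\in R\setminus\{T\}$ select a child in $R$. Each $t\in R$ records an angle $y_t$ in its last coordinate. This angle is the sum of its own terms of $W$, the $y_s$ of the vertices that selected it, and new noise with density $\rho$. Thus $y_T$ is $W$ plus noise. Every equation uses only the parents, hidden variables and private noise of its vertex.

**3. The causal function.** Under intervention, an initial link still delivers $u_l$, and a direct link adds $u_0-u_l$ to the signal. For an internal link, the last column of the table remains valid, because all its vertices are relevant. Telescoping along each side shows that $y_T$ is $\alpha^+-\alpha^-$ plus a signed sum of independent angles with density $\rho$.

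Here $\alpha^+$ is the value of $\alpha$ at the dose on $a\to x_h$. In case (ii), $\alpha^-$ is its value at the dose on $a\to x_0$. In case (i), $\alpha^-=0$. An angle $u$ with density $\rho$ has $Ee^{\pm\mathrm iu}=\epsilon/2$, so
$$\theta_0(d)=\delta\cos(\alpha^+-\alpha^-), \tag{4}$$
where $\delta>0$ is a fixed power of $\epsilon/2$.

**4. The observed law.** Call the angle $w_0$ of an initial or direct link *fine*. Call all other recorded angles $w_i,w^*,y_t$ *coarse*. By the last column of the table, every signal equals $\alpha$ plus an integer combination of coarse angles recorded earlier. In particular, $S^+-S^-$ is a combination of coarse angles alone.

Replace each $w_0$ by $u_0=w_0-S$, reading $S=0$ for an initial link. Replace $w^*$ and each $y_t$ by their noise terms. This change of variables is triangular, so it preserves the uniform measure on each history $V_{1:t}$.

In the new variables, the links and the noise terms are mutually independent. The variables $(u_0,w_1,\dots,w_l)$ of a link have density $1$ if the link is internal, and otherwise have density
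$$\prod_{i=0}^l\rho(u_0+w_1+\dots+w_i).$$
The joint density of the recorded angles is therefore a trigonometric polynomial, made of a fixed number of factors $\rho$. Fix $\epsilon>0$ so small that it lies in $[2/3,3/2]$.

The tail of each link comes after all its interior vertices. Consequently
$$p_t=\bar p_t\,\pi_t. \tag{5}$$
The factor $\bar p_t$ is a smooth conditional density of the coarse angles at $t$ given earlier coarse angles. It involves neither $j$ nor $\alpha$. The factor $\pi_t$ is $1$ unless $t$ records a fine angle. In that case it is the smooth conditional density of $u_0$ given $w_1,\dots,w_l$, evaluated at $w_0-S$.

**5. Hiding the fine angles.** Take integers $N\ge N_0$. The tail of a direct link now reports, in place of $w_0$, a uniformly chosen solution $v$ of $Nv=w_0$. In case (i), the treatment reports, in place of $\alpha$, a uniformly chosen solution $v$ of $N_0v+j\pi=\alpha$. Children recover the original angles from these reports. The new densities are obtained by substitution in (5), and (4) is unchanged.

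In case (i), let $d^*$ set the coordinate $v$ of the treatment to $0$. In case (ii), let it set $v=\pi$ on $a\to x_h$ and $v=0$ on $a\to x_0$. In both cases,
$$\theta_0(d^*)=(-1)^j\delta.$$

Every term of the joint density that involves a fine angle now has frequency at least $N_0$. As $N_0\to\infty$, the density therefore converges weakly in $L^2$ to its average over the fine angles. Integrate first over the fine angles of the direct links, and then over that of the initial link. By (5), the average is $\bar p=\prod_t\bar p_t$, which does not depend on $j$.

**6. Smoothness in the past.** Fix an integer $m\ge2\sigma T$. Define
$$F_{t,\omega}(v_{1:t-1})=\int e^{\mathrm i\omega\cdot v_t}p_t(v_t\mid v_{1:t-1})\,d\nu_t,\qquad \Lambda_t=\sum_\omega\eta_\omega\|F_{t,\omega}\|^2_{C^m}.$$
Below, $C$ does not depend on $j,N_0,N$.

Suppose $t$ is not the tail of a direct link. By (5), the derivatives of $p_t$ in its past arguments, up to order $m$, are bounded by $C$. Since $\sum_\omega\eta_\omega<\infty$, we get $\Lambda_t\le C$.

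Suppose $t$ is the tail of a direct link. Then $F_{t,\omega}=0$ unless the component of $\omega$ in the fine coordinate is a multiple of $N$. If that component is zero, $\pi_t$ integrates to one and $\|F_{t,\omega}\|_{C^m}\le C$. Otherwise $|\omega|\ge N$ and $\|F_{t,\omega}\|_{C^m}\le CN_0^m$, because the past enters only through coarse angles and $\alpha$. Hence
$$\Lambda_t\le C+CN_0^{2m}\sum_{|\omega|\ge N}\eta_\omega.$$
For each $N_0$, choose $N$ so large that the second term is at most $1$.

**7. Positive structural densities.** So far, the angles $w_i$ are deterministic given the hidden variables and the parents. To meet the definition in Section 4.1, add independent noise to each of them before the encoding of Step 5. Give this noise a smooth, positive, symmetric density that concentrates at $0$ as $\tau\to0$. Every $f_t$ is then smooth and positive.

Before encoding, the structural equations have the form $Lw=\Xi$. Here $w$ lists all coordinates, $L$ is a triangular integer matrix with unit diagonal, and $\Xi$ collects the hidden and noise terms. By Step 4, $\Xi$ has a smooth density. The added noise convolves this density with an approximate identity.

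For fixed $N_0,N$, the joint density therefore converges in $C^m$ as $\tau\to0$. So does each $p_t$, being a ratio of marginal densities that are bounded below. Hence each $\Lambda_t$ converges. The value $\theta_0(d^*)$ converges too, since the perturbation adds to $y_T$ a fixed integer combination of the new noise terms.

Choose $\tau$ so small that the joint density lies in $[1/2,2]$ and each $\Lambda_t$ changes by at most $1$. Require also that the joint density and $\theta_0(d^*)$ change by at most $1/N_0$. Call the resulting model $P_{j,N_0}$.

**8. Membership in $\mathcal P_0$.** Let $\Sigma_t^0$ be the covariance operator under the uniform law. The density bounds give $\Sigma_t^0/2\preceq\Sigma_t\preceq2\Sigma_t^0$.

The eigenvalues of $\Sigma_t^0$ are products of $t-1$ weights $\eta_\omega$. Their $1/b$ powers are summable, because $2\sigma/b>q$. So the $i$th eigenvalue of $\Sigma_t$ is at most $Ci^{-b}$.

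By Parseval's identity and $m\ge2\sigma T$, every $F\in C^m$ satisfies $\|(\Sigma^0_t)^{-1/2}F\|_{\mathcal H_{1:t-1}}\le C\|F\|_{C^m}$. The functions $\eta_\omega^{1/2}e^{\mathrm i\omega\cdot v}$ form an orthonormal basis of the complexification of $\mathcal H_t$, and $E_t$ maps them to $\eta_\omega^{1/2}F_{t,\omega}$. Therefore
$$\|\Sigma_t^{-1/2}E_t\|^2_{\rm HS}\le2\|(\Sigma_t^0)^{-1/2}E_t\|^2_{\rm HS}\le C\Lambda_t\le C.$$
This is the smoothness condition for $c=2$. It implies the condition for smaller $c$, because $\|\Sigma_t\|\le C$. Thus there is a $\zeta_0$ such that $P_{j,N_0}\in\mathcal P_0$ for all $j$, all $N_0$ and all $\zeta\ge\zeta_0$.

**9. Conclusion.** Fix $n$ and an estimator $\tilde\theta$. The densities of $P_{j,N_0}^{\otimes n}$ are bounded by $2^n$. By Steps 5 and 7, their Fourier coefficients converge to those of $\bar p^{\otimes n}$. So they converge weakly in $L^2$ to $\bar p^{\otimes n}$ for both values of $j$. It follows that, as $N_0\to\infty$,
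$$P_{0,N_0}^{\otimes n}(\tilde\theta<0)+P_{1,N_0}^{\otimes n}(\tilde\theta\ge0)\longrightarrow1.$$
On each of these events, the error under the corresponding model is at least $\delta-1/N_0$. Hence $\sup_{\mathcal P_0}E|\tilde\theta-\theta_0(d^*)|\ge\delta/2$. $\square$
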